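# The Price of Incentives in Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays myopic agents to explore a continuum of arms, and the payments bias the agents' reports. For this problem, Chakraborty, Rege, Monteleoni and Chen bounded both regret and compensation by $\tilde O(T^{(d+1)/(d+2)})$, where $d$ is the covering dimension. We show that optimal regret can be obtained with compensation of strictly smaller order. Our first algorithm has regret $O(T^{(d+1)/(d+2)})$ and compensation $O(T^{(d+1)/(d+2)}/\log^2T)$, with constants that do not depend on the drift once $T$ is large. A matching lower bound determines the trade-off on $[0,1]^d$: worst-case regret $R$ costs $\Theta\big((T/R)^{d+1}/\log^2(T/R)\big)$. Our second algorithm adapts to an unknown zooming dimension $z$ in doubling spaces. Its regret and compensation are $O(T^{(z+1)/(z+2)})$, with no logarithmic factor. This answers the open question of Chakraborty et al. on adaptive discretization.

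## I. Introduction

In a multi-armed bandit problem, a learner must try uncertain actions in order to find a good one. A platform often cannot do this directly. Its customers choose the products, and they prefer whichever has the best rating. The platform (the *principal*) can pay a customer (an *agent*) to try something else. However, a paid customer may leave an inflated rating, an effect called *reward drift* [4].

Chakraborty et al. [1] studied this problem when the arms form a metric space and the mean reward is $L$-Lipschitz. They run UCB on a uniform grid and obtain regret and compensation of order
$$L^{\frac d{d+2}}\,T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}},$$
with constants that depend on the drift. The exponent of the regret is optimal. Regret lower bounds do not constrain payments, however, since the top-rated arm can be sampled for free. We therefore ask: *how much must the principal pay for a given regret, in the worst case and on benign instances?*

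**Contributions.** We work in arm spaces without isolated points.

**(1)** We give an algorithm that removes the logarithm from the regret bound of [1] and lowers the compensation bound by a factor $(\log T)^{2+1/(d+2)}$. Its constants are independent of the drift parameter $\ell$, which may grow to order $\log^2T$ (Theorem 1).

**(2)** We give an adaptive algorithm that replaces $d$ by the zooming dimension in both bounds, without logarithmic loss (Theorem 2). For linear mean rewards of the kind used in the experiments of [1], both bounds become $O(\sqrt T)$ in every dimension.

**(3)** We prove a lower bound on compensation that matches Theorem 1, including the squared logarithm (Theorem 3 and Corollary 2).

**Related Work.** Paid exploration was studied in a Bayesian model by Frazier et al. [2]. For finitely many arms, Wang and Huang [3] proved gap-dependent upper and lower bounds of order $\log T$ on compensation, the same order as the regret. Liu et al. [4] added drift. From these two papers we take the observation that an index policy never pays more than its exploration bonus, and the resulting bound on accumulated drift. The closest work is [1]. We know of no later improvement of its bounds, and of no earlier compensation lower bound for a continuum of arms.

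Without incentives, the minimax regret on $[0,1]^d$ has order $T^{(d+1)/(d+2)}$ [5, 7], and MOSS [8] on a grid attains it without a logarithm [9]. The zooming bounds of [6, 7] carry logarithmic factors; see [11] for a recent comparison. To our knowledge, Theorem 2 is the first to remove them adaptively, even without incentives. Potfer and Perchet [10] refine the zooming regret bound when the set of maximizers is large. They do not consider payments, and we do not subsume their refinement.

Replacing an unlucky arm by a fresh one, and testing arms against successive targets, are ideas from infinite-armed bandits [12, 13]. Bayati et al. [14] and Jedor et al. [15] showed that greedy play among many arms explores for free, because some good arm's average is likely to stay above a threshold. Our trials add small subsidies to this mechanism. They are motivated by Breiman's result [16] that a square-root boundary changes the survival exponent of a random walk. Our adaptive algorithm follows optimistic tree search [7, 18], with a horizon-dependent bonus in the spirit of [8, 19].

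## II. Preliminaries

**Stochastic Bandits.** In round $t$, an arm $a_t\in A$ is pulled. It yields an independent reward $\rho_t\in[0,1]$ drawn from a fixed distribution with mean $\mu(a_t)$. Let $\mu^*=\sup_a\mu(a)$ and $\Delta(a)=\mu^*-\mu(a)$. The regret is $\mathcal R_T=\sum_{t\le T}(\mu^*-\rho_t)$, so $\mathbb E[\mathcal R_T]=\mathbb E\sum_{t\le T}\Delta(a_t)$.

**Incentivized Exploration.** We use the model of [1, 4]. The *score* $\hat\mu_t(a)$ is the average of the reports on $a$ before round $t$. To have $a_t$ pulled, the principal pays
$$\kappa_t=\max_a\hat\mu_t(a)-\hat\mu_t(a_t).$$
The principal then sees only the report $r_t=\rho_t+\gamma_t(\kappa_t)$. The total compensation is $\mathcal C_T=\sum_{t\le T}\kappa_t$.

**Assumption 1.** The unknown drift functions satisfy $0\le\gamma_t(\kappa)\le\ell\kappa$ for all $\kappa\ge0$.

This is implied by the drift assumption of [1].

An arm that has never been pulled is *fresh*. The score of a fresh arm is not specified in [1]. We set it to $0$, so first pulls are paid in full, count towards $\mathcal C_T$, and are subject to drift. Some charge for first pulls is needed, since otherwise the principal could avoid all payments by never repeating an arm.

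## III. Problem Formulations

**Worst-Case Instances.** The arms form a metric space $(A,\Phi)$, and $|\mu(a)-\mu(a')|\le L\Phi(a,a')$ for a known $L\ge1$. *Distances are measured in the metric $L\Phi$ unless stated otherwise.* A set is $\psi$-*separated* if its pairwise distances exceed $\psi$. A $\psi$-*net* is a maximal $\psi$-separated set. Every arm is within distance $\psi$ of such a net, so a finite $\psi$-net contains an arm with $\Delta\le\psi$.

**Assumption 2.** The space $A$ has no isolated points. There are $d>0$ and $\lambda\ge1$ such that, for all $\psi\in(0,1]$, every $\psi$-separated set has at most $\lambda\psi^{-d}$ points.

The second condition is the covering condition of [1], with $\lambda=O(L^d)$. The first holds in every connected space with more than one point. Remark 1 treats spaces with isolated points.

**Benign Instances.** An instance has *profile* $(c,p,z)$, where $c\ge1$ and $p,z\ge0$, if for all $\psi\in(0,1]$ and $k\ge1$,
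$$\text{every $\psi$-separated subset of }\{\Delta\le k\psi\}\text{ has at most }c\,k^p\psi^{-z}\text{ points.}\tag{1}$$
Every instance has profile $(\lambda,0,d)$.

We say that the zooming (or near-optimality) dimension is at most $z$ if $\{\Delta\le\psi\}$ contains only $O(\psi^{-z})$ $\psi$-separated points. In that case, $\{\Delta\le k\psi\}$ is covered by $O(\psi^{-z})$ balls of radius $k\psi$. In a doubling space, each such ball contains $O(k^p)$ $\psi$-separated points, where $p$ depends only on the space. Hence (1) holds with the same $z$. On $[0,1]^d$ one may take $p=d$.

Throughout, $C$ denotes an absolute constant, and $C_d,c_d,C_p$ denote positive constants that depend only on the subscript. Their values may change from line to line.

## IV. Incentivized Exploration with Fresh Arms

**Incentivized Exploration with Threshold Sweeps.** Fix an integer $J\ge31$, and set
$$\epsilon=2^{-J},\qquad D_j=\frac{30\cdot2^j}{j},\qquad c_0=5\cdot10^6,\qquad B=\frac{8c_02^J}{J^2}.$$

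Suppose that all scores are below a threshold $\theta\in(0,1]$. A *trial* tests a fresh arm $a$ against $\theta$. Let $N$ be the number of pulls of $a$ so far, and let $W=N(\hat\mu(a)-\theta)$ be its *surplus*. The trial uses two moves:

- $\mathrm{Subsidize}(D)$: recommend $a$ as long as $|W|<D$.
- $\mathrm{Coast}(M)$: recommend $a$ as long as $0\le W<M$.

> **Trial$(a,\theta)$**
> 1. Run $\mathrm{Subsidize}(2^{30})$. If $W<0$, stop.
> 2. For each *stage* $j=30,\dots,J-1$:
>    - Run $\mathrm{Coast}(2^{j+1})$.
>    - If $W<0$, run $\mathrm{Subsidize}(D_j)$ and then $\mathrm{Coast}(2^{j+1})$.
>    - If now $W<0$, stop.
> 3. Run $\mathrm{Coast}(\infty)$.

The *charge* of a pull is $1$ if $N=0$, and $\max(-W,0)/N$ otherwise. Since all other scores are below $\theta$, the payment never exceeds the charge. In particular, coasting is free and produces unbiased reports.

The procedure $\mathrm{Probe}(v,\theta)$ runs trials one after another, on fresh arms within distance $\epsilon$ of $v$. It stops as soon as either of the following happens:

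- (i) the next pull would take its total charge above $B$;
- (ii) a trial ends, and the surpluses of the probe's arms sum to at most $-2^J$.

When a probe stops, all scores are again below $\theta$.

Algorithm 1 uses probes to steer $\theta$ towards $\mu^*$. Its schedule is given by
$$\psi_h=2^{-h},\quad k_h=(J-h+1)\lambda2^{hd},\quad\sigma=(1-2^{-d})^{-2},\quad F=17c_02^J,\quad n_h=\Big\lceil\frac{4\sigma Fk_h}{\psi_h}\Big\rceil.$$

> **Algorithm 1: Threshold Sweeps**
>
> Set $\theta\gets1$. For each *phase* $h=0,\dots,J$:
> 1. Build a $\psi_h$-net $V_h$ of $A$.
> 2. Repeat the following *sweep*. If $h<J$, interrupt as soon as the phase has used $n_h$ rounds.
>    - (a) While some pulled arm has score at least $\theta$, recommend a pulled arm of highest score.
>    - (b) For each $v\in V_h$, run $\mathrm{Probe}(v,\theta)$ a total of $J-h+1$ times.
>    - (c) Set $\theta\gets\theta-\psi_h$.
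> 3. Set $\theta\gets\min(1,\theta+4\psi_h)$.

Line 2(a) is free, and it wears down scores inflated by luck or drift. A completed line 2(b) is evidence that no arm is much better than $\theta$, so line 2(c) lowers the threshold. Line 3 raises it again before the next, finer phase. In phase $h$ the threshold is a multiple of $\psi_h$. It never becomes negative, because line 2(a) does not terminate when $\theta=0$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\ell\le J^2$. For every $T$, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R_T]\le5T\epsilon+C_d\,\lambda\epsilon^{-(d+1)},\qquad\mathbb E[\mathcal C_T]\le C_d\,\frac{\lambda\epsilon^{-(d+1)}}{\log^2(1/\epsilon)}.$$
*In particular, if $T\ge2\lambda$ and $J=\max\{31,\lceil\log_2(T/\lambda)/(d+2)\rceil\}$, then*
$$\mathbb E[\mathcal R_T]\le C_d\,\lambda^{\frac1{d+2}}T^{\frac{d+1}{d+2}},\qquad\mathbb E[\mathcal C_T]\le C_d\,\frac{\lambda^{\frac1{d+2}}T^{\frac{d+1}{d+2}}}{\log^2(T/\lambda)}.$$

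The algorithm does not use $\ell$, and any fixed $\ell$ satisfies $\ell\le J^2$ for large $T$. The constants are very large and have not been optimized, so the improvement is asymptotic.

Informally, the saving arises as follows. An unaided arm with mean just above $\theta$ reaches surplus $2^J$ with probability about $2^{-J}$, so each survivor costs about $2^J$ first pulls. One subsidy per stage multiplies the survival probability by about $J^3$. These subsidies are cheap, because an arm with many pulls and a small deficit has a score very close to $\theta$. A trial then costs about $J$, and only about $2^J/J^3$ trials are needed.

**Incentivized Exploration with Contextual Information.** In the contextual model of [1], the mean $\nu(a,x)$ is $L$-Lipschitz in both the arm and the context. Scores are kept separately in each cell of a partition of the context space. Theorem 1 extends to this model under the additional assumption that contexts are i.i.d.

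**Corollary 1.** *Let the contexts be i.i.d., and partition the context space into at most $\lambda_x\epsilon^{-d_x}$ cells of diameter at most $\epsilon$. Suppose that the hypotheses of Theorem 1 hold with arm dimension $d_a$, and put $d=d_a+d_x$. Running one copy of Algorithm 1 in each cell gives*
$$\mathbb E[\mathcal R_T]\le6T\epsilon+C_{d_a}\lambda\lambda_x\epsilon^{-(d+1)},\qquad\mathbb E[\mathcal C_T]\le C_{d_a}\frac{\lambda\lambda_x\epsilon^{-(d+1)}}{\log^2(1/\epsilon)},$$
*where regret is measured against the best arm for each context.*

**Incentivized Exploration with Adaptive Discretization.** Algorithm 2 begins at a fine resolution and moves to a coarser one whenever exploration becomes too expensive. A parameter $\eta\in(0,1]$ trades regret against compensation.

> **Algorithm 2: Budgeted Zooming**
>
> For each *epoch* $H=\lceil\frac12\log_2T\rceil,\dots,2,1$, with $\epsilon=2^{-H}$:
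> 1. Build nested sets $V_0\subseteq\dots\subseteq V_H$, where $V_h$ is a $2^{-h}$-net of the set of fresh arms. Give each $v\in V_{h+1}\setminus V_h$ a *parent* in $V_h$ within distance $2^{-h}$.
> 2. Put $m_h=\epsilon^{-1/2}2^{3h/2}$. The arms of $V_0$, and all arms pulled in earlier epochs, are *active*. An arm of $V_{h+1}\setminus V_h$ becomes active once its parent has at least $m_h$ pulls.
> 3. Put $w(n)=(\epsilon n^2)^{-1/3}$. An arm of $V_H$ with $n$ pulls has *bonus* $1$ if $n=0$, bonus $3w(n)$ if $1\le n<m_H$, and bonus $0$ otherwise. Arms from earlier epochs have bonus $0$.
> 4. In each round, recommend an active arm of largest *index*, defined as score plus bonus. Add its bonus to the epoch's *ledger*.
> 5. End the epoch just before its ledger would exceed $\eta T\epsilon$.
>
> If all epochs end, recommend an arm of highest score in the remaining rounds.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $T\ge2$, and that the instance has profile $(c,p,z)$. Put $\epsilon_*=\big(c(1+\ell)^p/(\eta T)\big)^{1/(z+2)}$. Algorithm 2, which knows none of $c,p,z,\ell$, satisfies*
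$$\mathbb E[\mathcal R_T]\le C_p(1+\eta\ell)\,T\epsilon_*,\qquad\mathbb E[\mathcal C_T]\le C_p\,\eta\,T\epsilon_*.$$
*For $\eta=1$ and fixed $c,p,\ell$, both bounds are $O(T^{(z+1)/(z+2)})$.*

**Remark 1.** A single epoch, run without line 5, does not need the absence of isolated points. For $T\ge(1+\ell)\lambda$, take $\epsilon\asymp((1+\ell)\lambda/T)^{1/(d+2)}$. Steps 1–3 of the proof of Theorem 2 then give regret $O\big(((1+\ell)\lambda)^{1/(d+2)}T^{(d+1)/(d+2)}\big)$, and a compensation bound smaller by a factor $1+\ell$. Thus the logarithm in [1, Theorem 1] can be removed in every space covered by that theorem.

## V. Lower Bounds and Adaptiveness

The squared logarithm in Theorem 1 is the largest possible saving, even without drift.

**Theorem 3.** *Let $A=[0,1]^d$ with $\Phi$ Euclidean, let $\gamma_t\equiv0$, and let $T^{-1/2}\le\epsilon\le1/16$. Suppose that a possibly randomized policy has expected regret at most $T\epsilon/16$ on every $L$-Lipschitz instance. Then on some instance with $\mu\equiv1/2$,*
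$$\mathbb E[\mathcal C_T]\ge c_d\,\frac{L^d\epsilon^{-(d+1)}}{\log^2(1/\epsilon)}.$$

Let $\mathcal C^*(T,R)$ be the infimum of the worst-case expected compensation on $[0,1]^d$, over policies whose worst-case expected regret is at most $R$. Both worst cases range over $L$-Lipschitz instances and drifts satisfying Assumption 1.

**Corollary 2.** *If $C_dL^{d/(d+2)}T^{(d+1)/(d+2)}\le R\le T/256$ and $\ell\le\log_2^2(T/R)$, then*
$$\mathcal C^*(T,R)=\Theta\!\left(\frac{L^d\,(T/R)^{d+1}}{\log^2(T/R)}\right),$$
*with constants that depend only on $d$.*

Up to constant factors, this range of $R$ runs from the minimax regret to linear regret.

Chakraborty et al. asked whether adaptive discretization can improve regret on particular instances while keeping compensation sublinear. Theorem 2 shows that it improves both quantities.

Theorem 3 also explains why (1) counts all near-optimal arms. The zooming dimension of [6] counts only the annuli $\{\psi/2<\Delta\le\psi\}$, which are empty when $\mu$ is constant. Yet every policy with minimax regret pays $\Omega(T^{(d+1)/(d+2)}/\log^2T)$ on some such instance. The annuli alone therefore cannot control compensation.

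## VI. Conclusion

On the cube, we have determined the least compensation needed for a given regret, up to constant factors. At the minimax regret, it is smaller than the regret by a factor of order $\log^2T$. On benign instances, a second algorithm makes both quantities scale with the zooming dimension. We do not know whether the $\log^2T$ saving persists in the zooming bound, or whether Corollary 1 holds for adversarial contexts.

## Appendix A. Background and Technical Lemmas

Write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $x\wedge y=\min(x,y)$. Algorithm 1 does not use $T$, so we analyze it over an infinite horizon, with $\gamma_t=0$ for $t>T$. The first lemma is standard.

**Lemma 1 (Line crossing).** *Let $M_n$ be a martingale with $M_0=0$. Suppose that each increment lies, conditionally on the past, in an interval of length $1$. Then for $x,y,m,u>0$,*
$$\mathbb P(\exists n:M_n\ge x+yn)\le e^{-8xy},\qquad\mathbb P(\exists n\ge m:M_n\ge un)\le e^{-2mu^2}.$$

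*Proof.* By Hoeffding's lemma, $\exp(8yM_n-8y^2n)$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives the first bound. For the second, take $x=mu/2$ and $y=u/2$. ∎

Lemmas 2–4 concern uninterrupted runs of a procedure, and they hold conditionally on the history at its start. In Lemmas 2 and 3, the arm satisfies $\mu(a)\ge\theta+\epsilon$. We write $\xi=\rho-\theta\in[-1,1]$ for the true increment of its surplus. Thus $\mathbb E\xi\ge\epsilon$ and $\omega:=\mathbb E\xi^2>0$.

**Lemma 2 (One subsidy).** *Let $D\ge4$. Started from $W\in[-1,0]$, $\mathrm{Subsidize}(D)$ lasts at most $9D^2/\omega$ rounds in expectation. It ends with $W\ge D$ with probability at least $1/3$.*

*Proof.* Put $\tilde W=W\wedge(D+1)$. Suppose that $|W|<D$ before a pull. Since drift is nonnegative, the new value of $\tilde W$ is at least $W+\xi\ge-D-1$. Hence $\tilde W$ is a bounded submartingale, and $(\tilde W+D+1)^2$ increases by at least $\omega$ per pull in conditional expectation. This square never exceeds $(2D+2)^2\le9D^2$, which bounds the expected duration.

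Let $q$ be the probability of ending with $W\ge D$. Optional stopping gives $-1\le q(D+1)-(1-q)D$. Therefore $q\ge(D-1)/(2D+1)\ge1/3$. ∎

**Lemma 3 (One trial).** *The expected total charge of a trial is at most*
$$c_0\,\frac{2^J}{J^2}\;\mathbb P(\text{the trial never ends}).$$

*Proof.* Let $P_j$ be the probability that stage $j$ begins, counting line 3 as stage $J$. Stage $j$ begins with $W\ge2^j$. By Lemma 2, $P_{30}\ge1/3$.

**Step 1: Survival.** There is no drift while coasting. By optional stopping, $\mathrm{Coast}(M)$ started from $x\ge0$ ends with $W\ge M$ with probability at least $(x\wedge M)/(M+1)$. Otherwise it ends with $W\in[-1,0)$.

In stage $j<J$, the first coast therefore succeeds with probability at least $q_1=2^j/(2^{j+1}+1)$. Note that $q_1<1/2$ and $4\le D_j\le2^j$. If the first coast fails, the subsidy and the second coast both succeed with probability at least $q_2=\frac13D_j/(2^{j+1}+1)$. Hence
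$$\frac{P_{j+1}}{P_j}\ge q_1+(1-q_1)q_2\ge\frac12\cdot\frac{1+5/j}{1+2^{-j-1}}\ge\frac12\Big(1+\frac1j\Big)^3.$$
The last step uses $2^{-j-1}\le1/j$ and $(1+1/j)^4\le1+5/j$ for $j\ge30$. It follows that
$$P_j\,2^j/j^3\le P_J\,2^J/J^3\qquad(30\le j\le J).\tag{2}$$

**Step 2: The charge of a stage.** Condition on the history at the start of stage $j<J$, and put $M=2^j$. Let $\tau$ be the first $n$ at which the next $n$ true increments sum to less than $-M$, with $\tau=\infty$ if there is none. The subsidy can begin only after at least $\tau$ pulls of the stage.

A fall of more than $M$ contains two successive falls of at least $(M-1)/2\ge M/3$. Since $\mathbb E\xi\ge0$ and $\operatorname{Var}\xi\le\omega$, Kolmogorov's inequality and the strong Markov property give
$$\mathbb P(\tau\le k)\le(9k\omega/M^2)^2.$$
Consequently,
$$\mathbb E[1/\tau]\le\int_0^\infty\min\Big\{1,\Big(\frac{9\omega}{M^2x}\Big)^2\Big\}\,dx=\frac{18\omega}{M^2}.$$
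Each pull of the subsidy is charged at most $D_j/\tau$, and $\tau$ is known when the subsidy begins. By Lemma 2, the expected charge of the stage is at most
$$D_j\cdot\frac{18\omega}{M^2}\cdot\frac{9D_j^2}{\omega}=162\cdot30^3\,\frac{2^j}{j^3}.\tag{3}$$
The unknown second moment $\omega$ has cancelled.

**Step 3: The charge of line 1.** Put $D=2^{30}$. After $k$ pulls, $W$ is at least the sum of the first $k$ centered true increments. The pull made with $N=k\ge1$ therefore contributes at most $\sqrt{k\omega}/k$ to the expected charge. These terms sum to at most $2D$ over $k\le D^2/\omega$.

Each later pull in line 1 is charged at most $\omega/D$. By Lemma 2, these pulls contribute at most $9D$. Including the first pull, the total is at most
$$12D\le36P_{30}2^{30}\le36\cdot30^3\,P_J2^J/J^3,$$
where the last step uses (2).

**Step 4: Summation.** By (2), (3) and Step 3, the expected charge of the trial is at most $162\cdot30^3P_J2^J/J^2$. Line 3 begins with $W\ge2^J$. By Lemma 1 with $x=2^J$ and $y=\epsilon$, it ends with conditional probability at most $e^{-8}$. The claim follows because $162\cdot30^3/(1-e^{-8})<c_0$. ∎

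**Lemma 4 (One probe).** *If $\mu(v)\ge\theta+2\epsilon$, then $\mathrm{Probe}(v,\theta)$ stops with probability at most $1/4$.*

*Proof.* Every arm used has mean at least $\theta+\epsilon$. Consider the sequence of trials with rules (i) and (ii) removed. At most one of these trials is endless. Summing Lemma 3 over the trials shows that the expected total charge is at most $c_02^J/J^2=B/8$. By Markov's inequality, rule (i) is triggered with probability at most $1/8$.

If rule (ii) is triggered after $n$ pulls, then $\sum(\mu(a_t)-\rho_t)\ge2^J+\epsilon n$, where the sum is over these pulls. By Lemma 1, this happens for some $n$ with probability at most $e^{-8}<1/8$. ∎

The last lemma is a converse to Lemma 3. It limits the number of pulls that any subsidy rule can buy.

**Lemma 5 (The cost of keeping an arm in play).** *Let $S_k$ be a simple symmetric random walk started at $0$. Let $\tau\ge1$ be a bounded stopping time, and let $n=2^m$ for an integer $m\ge1$. Then*
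$$\mathbb E[\tau\wedge n]\le C\sqrt n\,m^2\Big(1+\mathbb E\sum_{1\le k<\tau}\frac{S_k^-}{k}\Big).$$

*Proof.* Put $y_k=\mathbb E S^+_{\tau\wedge k}$. Then $y_1=1/2$ and $\mathbb E|S_{\tau\wedge k}|=2y_k$.

**Step 1: Survival requires surplus.** This step is a variant of Burkholder's weak-type inequality [17]. Let $q=\lceil\sqrt k\rceil$, and let $\zeta$ be the hitting time of $\{-q,q\}$. Optional stopping gives
$$\mathbb E[\tau\wedge k\wedge\zeta]=\mathbb ES^2_{\tau\wedge k\wedge\zeta}\le q\,\mathbb E|S_{\tau\wedge k\wedge\zeta}|\le2qy_k,\qquad\mathbb P(\zeta\le\tau\wedge k)\le\frac{2y_k}q.$$
Hence
$$\mathbb E[\tau\wedge k]\le2y_k\Big(q+\frac kq\Big)\le6\sqrt k\,y_k,\qquad\mathbb P(\tau>k)\le\frac{6y_k}{\sqrt k}.\tag{4}$$

**Step 2: Surplus must be paid for.** For $D\ge1$, let $\phi(u)=u-u^3/(3D^2)$ on $[0,D]$, and let $\phi(u)=2D/3$ for $u\ge D$. The expected one-step change of $\phi(S^-)$ from position $x$ is:

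- zero, if $x\ge1$;
- $\phi(1)/2\ge1/3$, if $x=0$;
- at least $-x^-/D^2$, if $x\le-1$, because $\phi(u)+u^3/(3D^2)$ is convex on $[0,\infty)$.

The expected number of times $i\in[k,\tau\wedge2k)$ with $S_i=0$ equals $2(y_{2k}-y_k)$. Put $b_k=\mathbb E\sum_{k\le i<\tau\wedge2k}S_i^-/i$. Summing the one-step changes over the same range gives
$$\frac23(y_{2k}-y_k)-\frac{2kb_k}{D^2}\le\mathbb E\big[\phi(S^-_{\tau\wedge2k})-\phi(S^-_{\tau\wedge k})\big]\le\frac{2D}3\,\mathbb P(\tau>k).$$
Take $D=\max(1,\sqrt k/m)$ and apply (4). This yields
$$y_{2k}\le\Big(1+\frac6m+\frac6{\sqrt k}\Big)y_k+3m^2b_k.$$

**Step 3: Iteration.** Over $k=1,2,4,\dots,2^{m-1}$, the product of the factors in parentheses is at most $e^{27}$. Thus $y_n\le e^{27}\big(\frac12+3m^2\sum_kb_k\big)$, where the sum is over the same values of $k$. Now apply (4) with $k=n$. ∎

## Appendix B. Proofs

### Analysis of Theorem 1 (Threshold Sweeps)

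Put $\beta=4\sigma F$. For $i\le h$ we have $k_i/k_h\le(1+h-i)2^{-(h-i)d}$. Together with the definition of $n_h$, this gives
$$\sum_{i\le h}k_i\le\sigma k_h,\qquad\beta k_h\le n_h\psi_h\le2\beta k_h.\tag{5}$$
A sweep in phase $h$ contains at most $k_h$ probes.

**Step 1: Pathwise accounting.** Let $\Pi_t$ be the number of probes begun by round $t$. Let $\theta_t(a)$ be the threshold at the last pull of $a$ among rounds $1,\dots,t$. We claim that
$$\sum_{s\le t}\big(\theta_t(a_s)-\rho_s\big)\le F\,\Pi_t.\tag{6}$$

Every pulled arm $a$ belongs to exactly one trial. Let $W_a$ be its surplus when that trial ended or was interrupted, or after round $t$ if the trial is still running. Consider $\sum(\theta_t(a)-r_s)$ over the pulls of $a$.

- If the last pull was in the trial, this sum equals $-W_a$.
- Otherwise the last pull was in line 2(a). The score just before it was at least $\theta_t(a)$, so the sum is at most $1$.

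In both cases the sum is at most $W_a^-+1$.

Now fix a probe. It uses at most $B$ arms. By rule (ii), the deficits $W_a^-$ of all its arms except the last sum to less than $2^J$. The last deficit is at most $2^{J-1}+1\le2^J$. The probe causes total drift at most $\ell B\le8c_02^J$, and there is no drift outside probes. Each probe therefore contributes at most $2\cdot2^J+B+\ell B\le F$ to the left side of (6).

**Step 2: The threshold is not too low.** Call a sweep in phase $h$ *low* if $\theta\le\mu^*-3\psi_h$. In a low sweep, some $v\in V_h$ has $\mu(v)\ge\theta+2\epsilon$. By Lemma 4, the sweep is completed with conditional probability at most $4^{-(J-h+1)}$.

An uncompleted sweep is the last of its phase. Hence the number $G_h$ of completed low sweeps satisfies $\mathbb EG_h\le\frac43\,4^{-(J-h+1)}$. Put $Z_h=\sum_{i\le h}\psi_iG_i$, with $Z_{-1}=0$, and let $Z=Z_J$. Then $\mathbb EZ\le\epsilon$.

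We claim that
$$\theta\ge\mu^*-4\psi_h-Z_h\quad\text{throughout phase }h.\tag{7}$$
Suppose that phase $h$ begins with $\theta\ge\mu^*-Z_{h-1}$, as is true for $h=0$. A completed sweep that is not low leaves $\theta>\mu^*-4\psi_h$. The low sweeps reduce $\theta$ by $\psi_hG_h$ in total. This proves (7) for phase $h$. Line 3 then restores $\theta\ge\mu^*-Z_h$, which completes the induction.

**Step 3: There are few sweeps.** Let $s_h$ be the expected number of sweeps begun in phase $h$. For $h<J$, let $\bar\theta_h$ be the threshold just before line 3, and put $x_h=\mathbb E(\bar\theta_h-\mu^*)^+/\psi_h$. Set $x_{-1}=0$.

Phase $h\ge1$ begins with $\theta\le\bar\theta_{h-1}+8\psi_h$, and phase $0$ begins with $\theta\le\mu^*+8\psi_0$. Each completed sweep lowers $\theta$ by $\psi_h$. By (7) and $\mathbb EZ\le\psi_h$,
$$s_h\le14+2x_{h-1}.\tag{8}$$

For $h<J$, apply (6) at the deterministic time $t=n_0+\dots+n_h$. If round $s$ belongs to phase $i\le h$, all later increases of the threshold total at most $8\psi_i$. Hence $\theta_t(a_s)\ge\bar\theta_h-8\psi_i$. Writing $M_t=\sum_{s\le t}(\rho_s-\mu(a_s))$, we obtain
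$$t(\bar\theta_h-\mu^*)^+\le F\Pi_t+8\sum_{i\le h}n_i\psi_i+|M_t|.$$
Here $\mathbb E\Pi_t\le\sigma k_h\max_{i\le h}s_i$ and $\mathbb E|M_t|\le\sqrt t$. Also $t\psi_h\ge\beta k_h$, and $t\ge\psi_h^{-2}$ because $\beta\ge2^J$. Taking expectations, dividing by $t\psi_h$ and using (5) gives
$$x_h\le\tfrac14\max_{i\le h}s_i+16\sigma+1.$$
With (8), this yields $s_0\le14$ and $s_{h+1}\le\frac12\max_{i\le h}s_i+48\sigma$. By induction, $s_h\le96\sigma$ for all $h$. Therefore
$$\mathbb E\Pi_T\le96\sigma^2k_J=96\sigma^2\lambda\epsilon^{-d}.$$

**Step 4: Regret and compensation.** Payments occur only in probes, so $\mathbb E[\mathcal C_T]\le B\,\mathbb E\Pi_T$. This is the stated compensation bound.

If round $s$ belongs to phase $i$, the last pull of $a_s$ occurs in phase $i$ or later. By (7), $\theta_T(a_s)\ge\mu^*-4\psi_i-Z$. Now (6) and (5) give
$$\mathbb E[\mathcal R_T]\le F\,\mathbb E\Pi_T+4\sum_{i<J}n_i\psi_i+4T\epsilon+T\,\mathbb EZ\le5T\epsilon+128\sigma^2F\lambda\epsilon^{-d}.$$
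Since $F=17c_0/\epsilon$, the regret bound follows. Finally, the particular choice of $J$ makes $\epsilon$ equal to $(\lambda/T)^{1/(d+2)}$ up to an absolute factor, and it satisfies $J\ge\log_2(T/\lambda)/(d+2)$. ∎

### Analysis of Corollary 1 (Contextual Information)

Condition on the sequence of cells visited. In a cell $Q$, the rewards of arm $a$ are i.i.d. with mean $\bar\nu_Q(a)=\mathbb E[\nu(a,x)\mid x\in Q]$, which is $L$-Lipschitz in $a$. For $x\in Q$ we have $\sup_a\nu(a,x)\le\sup_a\bar\nu_Q(a)+\epsilon$. Apply Theorem 1 in each cell, with horizon equal to the number of visits to that cell, and sum over the cells. ∎

### Analysis of Theorem 2 (Adaptive Discretization)

The largest index is at least the largest score. Each payment is therefore at most the bonus of the recommended arm, and the ledgers bound the compensation.

In Steps 1 and 2, we fix an epoch, condition on the history at its start, and run it until round $T$ without line 5. The fresh arms are dense in $A$, so the supremum of $\mu$ over them is $\mu^*$. Give each $v\in V_H$ an infinite i.i.d. sequence of true rewards. Let $e_n(v)$ be $\mu(v)$ minus the average of the first $n$ of these. Extend the definition of $m_i$ to all integers $i$. Then $w(n)>2^{-i}$ if and only if $n<m_i$, and $m_H=\epsilon^{-2}$.

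**Step 1: Optimism.** Choose $v_H\in V_H$ with $\Delta(v_H)\le\epsilon$. For $h<H$, let $v_h=v_{h+1}$ if $v_{h+1}\in V_h$, and let $v_h$ be the parent of $v_{h+1}$ otherwise. Then $\Delta(v_h)\le2^{1-h}$. Define
$$Y=\epsilon+\max\Big\{0,\ \sup_{n\ge m_H}e_n(v_H),\ \max_{0\le h\le H}\ \max_{1\le n<m_h}\big(e_n(v_h)-w(n)\big)\Big\}.$$

We claim that the largest index is at least $\mu^*-Y$ in every round. Let $h$ be the first level at which $v_h$ has $n<m_h$ pulls. This arm is active, because either $h=0$ or $v_{h-1}$ has at least $m_{h-1}$ pulls. If $n=0$, its index is $1\ge\mu^*$. If $n\ge1$, then drift is nonnegative and $w(n)>2^{-h}$, so its index is at least
$$\mu(v_h)-e_n(v_h)+3w(n)\ge\mu^*-\big(e_n(v_h)-w(n)\big)\ge\mu^*-Y.$$
If there is no such level, then $v_H$ has at least $m_H$ pulls, and its score is at least $\mu^*-Y$. This proves the claim.

To bound $Y$, split the values of $n$ into blocks $[m_{i-1},m_i)$ with $i=H-s$ and $s\ge0$. On such a block, $w(n)>2^s\epsilon$, and the block occurs for at most $s+1$ levels $h$. For $u>0$,
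$$2m_{i-1}\epsilon^2(2^s+u)^2=2^{-1/2}\,2^{-3s/2}(2^s+u)^2\ge\tfrac12\big(2^{s/2}+\sqrt u\big).$$
Lemma 1 now gives
$$\mathbb P\big(Y>(1+u)\epsilon\big)\le e^{-2u^2}+\sum_{s\ge0}(s+1)e^{-(2^{s/2}+\sqrt u)/2}\le Ce^{-\sqrt u/2}.\tag{9}$$
In particular, $\mathbb EY\le C\epsilon$.

**Step 2: The ledger.** We show that the final ledger $\Lambda$ satisfies
$$\mathbb E\Lambda\le C_p\,c(1+\ell)^p\epsilon^{-(z+1)}.\tag{10}$$
The first $n\ge1$ pulls of an arm contribute at most
$$1+3\sum_{1\le k<n}w(k)\le10(n/\epsilon)^{1/3}=10nw(n).$$
Drift therefore raises its score after $n$ pulls by at most $10\ell w(n)$.

Give each pulled arm $v\in V_H$ a *level*. This is the least $h$ such that $v\in V_h$ and $v$ ends with fewer than $m_h$ pulls, or $H$ if there is no such $h$. Bonuses vanish after $m_H$ pulls. Hence an arm of level $h$ contributes at most $10(m_h/\epsilon)^{1/3}=10\epsilon^{-1/2}2^{h/2}$ to $\Lambda$. By (1), at most $|V_0|\le c$ arms have level $0$.

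Fix $h\ge1$ and $v\in V_h$. Let $v'=v$ if $v\in V_{h-1}$, and let $v'$ be the parent of $v$ otherwise. If $v$ has level $h$, then $v'$ receives at least $m_{h-1}$ pulls. It is therefore selected in a round in which it has $n=\lceil m_{h-1}\rceil-1$ previous pulls. Since $m_{h-1}>1$, we have
$$n\ge m_{h-1}/2\ge4^h/6,\qquad w(n)\le4\cdot2^{-h}.$$
By Step 1, the selection of $v'$ implies
$$\mu^*-Y\le\mu(v')-e_n(v')+(3+10\ell)w(n).$$
Since $\Delta(v)\le\Delta(v')+2^{1-h}$, it follows that
$$2^h\Delta(v)\le40(1+\ell)+\chi,\qquad\text{where }\chi=2^h\big(Y+e_n(v')^-\big).$$

The pair $(v',n)$ is determined by $(v,h)$. By (9) and Lemma 1, $\mathbb P(\chi\ge k)\le Ce^{-\sqrt k/C}$ for all $k\ge0$, uniformly in $v$ and $h$. Group the arms of $V_h$ by the integer part $k$ of $\big(2^h\Delta(v)-40(1+\ell)\big)^+$. By (1), the expected number of arms of level $h$ is at most
$$\sum_{k\ge0}c\,\big(40(1+\ell)+k+1\big)^p\,2^{hz}\cdot Ce^{-\sqrt k/C}\le C_p\,c(1+\ell)^p2^{hz}.$$
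Multiplying by $10\epsilon^{-1/2}2^{h/2}$ and summing over $h\le H$ proves (10).

**Step 3: Regret in terms of the ledgers.** We return to the full algorithm. Let $\bar Y$ be the sum of the variables $Y$ over the epochs begun, and let $\bar\Lambda$ be the sum of their actual ledgers. Suppose that round $T$ belongs to some epoch.

Consider an arm with $n\ge2$ pulls in total, and let $b$ be its bonus at the last pull. Just before that pull, its score is at least $\mu^*-\bar Y-b$. Summing over its pulls gives
$$\sum(\mu^*-r_t)\le(n-1)(\bar Y+b)+1.$$
This also holds for $n=1$. The arm's first bonus is $1$, and its later bonuses are nonincreasing. Thus $1+(n-1)b$ is at most its contribution to $\bar\Lambda$. Summing over arms and adding the drift gives
$$\mathcal R_T\le T\bar Y+(1+\ell)\bar\Lambda.\tag{11}$$
If instead all epochs end, we use $\mathcal R_T\le T$. In both cases, $\mathcal C_T\le\bar\Lambda$.

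**Step 4: Summing over epochs.** Let $q(\epsilon)$ be the probability that the epoch with resolution $\epsilon$ begins, and let $q(1)$ be the probability that all epochs end. The first epoch has $\epsilon\le T^{-1/2}\le\epsilon_*$. Reaching a resolution $\epsilon>2\epsilon_*$ therefore requires the preceding epoch to exhaust its budget $\eta T\epsilon/2$. By (10) and Markov's inequality,
$$q(\epsilon)\le C_p(2\epsilon_*/\epsilon)^{z+2}\le C_p(2\epsilon_*/\epsilon)^2\qquad(\epsilon>2\epsilon_*).$$
Summing over dyadic resolutions gives $\sum_\epsilon\epsilon\,q(\epsilon)\le C_p\epsilon_*$. Consequently,
$$\mathbb E\bar\Lambda\le C_p\eta T\epsilon_*,\qquad\mathbb E\bar Y\le C_p\epsilon_*,\qquad q(1)\le C_p\epsilon_*.$$
Both bounds of the theorem now follow from Step 3. ∎

### Analysis of Theorem 3 (Lower Bound)

**Step 1: The instances.** Split the cube into two halves along the first coordinate. The distribution of the first recommendation does not depend on the instance. One half, say $Q$, contains it with probability at least $1/2$.

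In every instance below, the arms in $Q$ have reward exactly $1/2$, and all other arms have Bernoulli rewards. Instance $0$ has $\mu\equiv1/2$. The other half of the cube contains $K\ge(L/(8\epsilon))^d$ disjoint open balls $U_1,\dots,U_K$ of Euclidean radius $\epsilon/L$. Let $o_i$ be the center of $U_i$. Instance $i$ has the $L$-Lipschitz mean
$$\mu_i(a)=\tfrac12+\big(\epsilon-L\|a-o_i\|\big)^+.$$

From now on, condition the policy's internal randomness on the event $a_1\in Q$. Gaps are nonnegative, so the conditioned policy has expected regret at most $T\epsilon/8$ on each instance. Its expected compensation is at most twice that of the original policy. After round $1$, the highest score is always at least $1/2$.

**Step 2: Many pulls are necessary.** Let $n=2^m$ be the largest power of two not exceeding $1/(32\epsilon^2)$. Then $8\le n\le T/2$. Let $E_i$ be the event that $U_i$ receives at least $n$ pulls.

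In instance $i$, every arm outside $U_i$ has gap $\epsilon$. The regret bound therefore gives $\mathbb P_i(E_i)\ge3/4$.

Stop the history at the $n$-th pull in $U_i$, or at round $T$ if that comes first. The stopped history determines $E_i$. By the chain rule, the Kullback–Leibler divergence of its law under instance $0$ from its law under instance $i$ is at most
$$-\tfrac n2\log(1-4\epsilon^2)\le4n\epsilon^2\le\tfrac18.$$
Pinsker's inequality gives $\mathbb P_0(E_i)\ge1/2$. Writing $N(a)$ for the total number of pulls of $a$, we obtain
$$\mathbb E_0\sum_{a\notin Q}\big(N(a)\wedge n\big)\ge Kn/2.\tag{12}$$

**Step 3: These pulls are expensive.** Realize instance $0$ by giving the $j$-th distinct arm pulled outside $Q$ its own independent sequence of fair bits. Let $\tau_j$ be the number of pulls of this arm, with $\tau_j=0$ if there is no such arm. Let $S_k$ be the number of ones minus the number of zeros among its first $k$ bits.

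Condition on the policy's randomness and on all the other sequences. This determines whether $\tau_j\ge1$, and it makes $\tau_j$ a bounded stopping time for $S$.

The arm's first pull costs at least $1/2$. After $k\ge1$ pulls its score is $\frac12+\frac{S_k}{2k}$, so its next pull costs at least $S_k^-/(2k)$. By Lemma 5,
$$\mathbb E_0[\tau_j\wedge n]\le C\sqrt n\,m^2\;\mathbb E_0[\text{total payment for the $j$-th arm}].$$
Summing over $j$ and using (12) gives $\mathbb E_0[\mathcal C_T]\ge K\sqrt n/(Cm^2)$. The theorem follows because $\sqrt n\ge1/(8\epsilon)$ and $m\le2\log_2(1/\epsilon)$. ∎

### Analysis of Corollary 2 (The Trade-off)

For the lower bound, apply Theorem 3 with $\epsilon=16R/T\in[T^{-1/2},1/16]$. Zero drift satisfies Assumption 1 for every $\ell$.

For the upper bound, the cube satisfies Assumption 2 with $\lambda=C_dL^d$. Apply Theorem 1 with $J=\max\{31,\lceil\log_2(10T/R)\rceil\}$. Then $\ell\le J^2$ and $5T\epsilon\le R/2$, and $\epsilon$ is within an absolute factor of $R/T$. The remaining regret term is at most $C_dL^d(T/R)^{d+1}$. This is at most $R/2$ when the constant in the hypothesis on $R$ is large enough. The compensation bound of Theorem 1 then has the stated order. ∎
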